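# Strategic Communication with Feedback: Single-Letter Solutions for Channels with Infinitely Many Extreme Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder and a decoder with distinct distortion functions communicate about a finite i.i.d. source over a memoryless channel of positive and finite capacity. The decoder may send messages back, but its channel outputs are private. Let $q$ be the number of extreme points of the closed convex hull of the transition laws. First, when $q=\infty$, as for the Gaussian channel, we show that two feedback messages of length independent of the blocklength emulate a trusted mediator with no loss of rate. Second, for these channels and all distortion functions, we give single-letter formulas for the decoder commitment value and for the limit set of $\varepsilon$-Nash distortions. Third, on every channel with $q<\infty$, both formulas fail for some source and distortion functions, even with unlimited feedback. They can also fail when $q=\infty$ and feedback is removed. Fourth, for several encoders with independent sources, private values and $q=\infty$, we show that approximate incentive compatibility requires no additional forward rate.

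## I. Introduction

In strategic communication, the party that observes the data and the party that acts on it minimize different costs. When messages are free, the analysis starts from the revelation principle [1]: the informed party reports everything to a mediator, who applies a fixed rule. Jackson and Sonnenschein [2] show that quotas discipline the reports when many independent problems are linked. Le Treust and Tomala [3] place this problem, together with the cheap talk game of [4], in Shannon's joint source-channel model. There the source cannot be reported in full, and the revelation principle breaks down [5]. A lossy code offers a menu of reconstructions, and the encoder takes its favorite instead of the prescribed one.

With decoder commitment and a noiseless link, this is the mismatched distortion-rate problem. Lapidoth [6] gives a random coding bound and a multi-letter characterization, and Kanabar and Scarlett [7] improve the bound with structured codebooks. A converse bound appears in [8]. Single-letter formulas for one-way communication are proposed in [3] and [5], and we do not use them. Fadel and Segal [9] call the extra communication caused by incentives the "communication cost of selfishness". For a single instance it can be exponential [10]. It is also known that noise can improve cheap talk [11].

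In this paper, we add a feedback link to the model of [3] and determine the channels on which the revelation principle holds at capacity for all finite sources. They are exactly the channels with infinitely many extreme inputs. On these channels, the information constraint and the incentive constraints separate, which solves the mechanism design problem and the cheap talk game. Our equilibria are approximate. We do not settle the one-way problem on finite channels, nor the conjecture of [3] on exact equilibria.

The encoder first commits to a report, then learns how to compress it, and is finally audited. This order comes from secure computation [12]. Under computational assumptions, cryptography can preserve communication cost [13] and replace mediators [14]. Our players are computationally unbounded, so we obtain the commitment from channel noise, as in [15]. The fact that the Gaussian channel has infinite commitment capacity is due to [16]. The incentive conditions are those of Renault, Solan and Vieille [17]. The negative results extend the smoothed Lindeberg argument of [18] from maxima to interactive protocols.

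## II. System model

The source alphabet $\mathcal U$ and the decoder's output alphabet $\mathcal V$ are finite. The source is i.i.d. with a distribution $P$ of full support. Logarithms are natural and $\|\cdot\|$ is the $L^1$ norm. The channel $\mathcal T$ is memoryless, with capacity $0<C<\infty$. It is either a channel between standard Borel spaces without input constraint, or the Gaussian channel with unit noise variance and constraint $\sum_t x_t^2\le n\,\mathsf{snr}$.

**Definition 1.** Let $\mathcal K$ be the closed convex hull, in total variation, of the laws $\mathcal T(\cdot|x)$. The number of *extreme inputs* $q$ is the number of extreme points of $\mathcal K$. For the Gaussian channel we set $q=\infty$. We define
$$C^\circ=C\Big(1-\frac{H(U)}{\log q}\Big),\qquad C^\circ=C\ \text{ if } q=\infty .$$

By Lemma 2 below, $q\ge2$, and $q<\infty$ exactly when $\mathcal K$ is a polytope. Thus $q=\infty$ for the amplitude-constrained Gaussian and Poisson channels, whose transition laws span a space of infinite dimension.

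**Definition 2.** An encoding strategy $\sigma$ selects each input $X_t$, $t\le n$, from $U^n$, the past feedback and private randomness. A decoding strategy $\tau$ selects, from $Y^t$ and private randomness, a binary string, possibly empty, that the encoder receives after time $t$. After time $n$ it selects $V^n$. We write
$$Q^{\sigma,\tau}(u,v)=\frac1n\sum_{t=1}^n\mathbb P(U_t=u,V_t=v).$$
The distortion functions are $d_{\mathsf e},d_{\mathsf d}:\mathcal U\times\mathcal V\to\mathbb R$. For each of them, $d(Q)=\mathbb E_Q[d(U,V)]$ and $d^n(\sigma,\tau)=d(Q^{\sigma,\tau})$.

**Definition 3.** A *rule* is a distribution $Q$ on $\mathcal U\times\mathcal V$ with first marginal $P$. Let $\Pi$ be the set of distributions on $\mathcal U\times\mathcal U$ with both marginals $P$. For $\pi\in\Pi$ and a kernel $\kappa$ from $\mathcal V$ to $\mathcal V$, let
$$\pi Q(u,v)=\sum_{u'}\pi(u,u')Q(v|u'),\qquad Q\kappa(u,v)=\sum_{v'}Q(u,v')\kappa(v|v').$$
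The rule is *$\varepsilon$-truthful* if $d_{\mathsf e}(Q)\le d_{\mathsf e}(\pi Q)+\varepsilon$ for all $\pi\in\Pi$. It is *$\varepsilon$-obedient* if $d_{\mathsf d}(Q)\le d_{\mathsf d}(Q\kappa)+\varepsilon$ for all $\kappa$. We omit $\varepsilon$ when it is zero.

## III. Revelation principle

Suppose that a mediator collects reports with frequencies $P$ and draws recommendations according to $Q$. The encoder can only misreport, which yields $\pi Q$. The decoder can only disobey, which yields $Q\kappa$. The channel can play the role of this mediator.

**Theorem 1 (Revelation principle).** *Let $Q$ be a rule with $I(U;V)\le C^\circ$, and let $\varepsilon>0$. For all large $n$, there exist strategies $(\sigma^\star,\tau^\star)$ such that:*

1. *$\|Q^{\sigma^\star,\tau^\star}-Q\|\le\varepsilon$;*
2. *for every $\sigma$, there exists $\pi\in\Pi$ with $\|Q^{\sigma,\tau^\star}-\pi Q\|\le\varepsilon$;*
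3. *if $q=\infty$, then for every $\tau$ there exists $\kappa$ with $\|Q^{\sigma^\star,\tau}-Q\kappa\|\le\varepsilon$.*

*The strategy $\tau^\star$ sends two feedback messages. They are independent of the channel outputs observed so far, and their lengths do not depend on $n$.*

The proof is in App. B. When $q=\infty$ the rate condition is optimal, since item 1 for all $\varepsilon$ already requires $I(U;V)\le C$.

**Remark 1.** The strategies do not depend on the distortion functions. The two feedback messages are uniform random draws, so a public randomization device can replace the feedback link.

## IV. Mechanism design: decoder commitment

Here the decoder announces $\tau$ and the encoder responds. As in [3], ties are broken against the decoder. Exact best responses may not exist when the input set is infinite, so we pass to a limit.

**Definition 4.** Let $\mathsf{BR}^\delta_{\mathsf e}(\tau)$ be the set of $\sigma$ that minimize $d^n_{\mathsf e}(\cdot,\tau)$ up to $\delta$, and let
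$$D^n_{\mathsf d}=\inf_\tau\ \lim_{\delta\downarrow0}\ \sup_{\sigma\in\mathsf{BR}^\delta_{\mathsf e}(\tau)}d^n_{\mathsf d}(\sigma,\tau).$$

**Definition 5.** Write $u\sim u'$ if $d_{\mathsf e}(u,\cdot)-d_{\mathsf e}(u',\cdot)$ is constant. Let $\mathbb Q(R)$ be the set of truthful rules with $I(U;V)\le R$ such that $Q(\cdot|u)=Q(\cdot|u')$ whenever $u\sim u'$. We define
$$D^\star_{\mathsf d}(R)=\min_{Q\in\mathbb Q(R)}d_{\mathsf d}(Q).$$

**Theorem 2 (Decoder commitment).** *For all distortion functions,*
$$D^n_{\mathsf d}\ge D^\star_{\mathsf d}(C)\ \text{ for all } n,\qquad \limsup_{n\to\infty}D^n_{\mathsf d}\le D^\star_{\mathsf d}\big(\max(C^\circ,0)\big).$$
*In particular, if $q=\infty$, then $\lim_n D^n_{\mathsf d}=D^\star_{\mathsf d}(C)$.*

The proof is in App. C. The formula is Shannon's distortion-rate problem with additional linear constraints. It is a convex program without auxiliary random variables.

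**Remark 2.** The function $D^\star_{\mathsf d}$ is convex. When $q<\infty$, the decoder therefore secures asymptotically at least a fraction $1-H(U)/\log q$ of the gain $D^\star_{\mathsf d}(0)-D^\star_{\mathsf d}(C)$.

## V. Cheap talk game: no commitment

**Definition 6.** Let $\mathsf{NE}^n_\varepsilon$ be the set of distortion pairs of the profiles $(\sigma,\tau)$ at which no player gains more than $\varepsilon$ by deviating. The decoder may also deviate in its feedback. Let
$$\mathcal N^\varepsilon=\Big\{\big(d_{\mathsf e}(Q),d_{\mathsf d}(Q)\big):\ Q\text{ is $\varepsilon$-truthful and $\varepsilon$-obedient},\ I(U;V)\le C\Big\},$$
and let $\mathcal N=\mathcal N^0$.

**Theorem 3 (Nash equilibrium distortions).** *For all $n$ and $\varepsilon\geq0$, we have $\mathsf{NE}^n_\varepsilon\subset\mathcal N^\varepsilon$. If $q=\infty$, then in Hausdorff distance,*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \operatorname{dist}\big(\mathsf{NE}^n_\varepsilon,\mathcal N\big)=0 .$$

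The proof is in App. C.

## VI. Finitely many inputs or no feedback

Neither of the two hypotheses can be removed.

**Definition 7.** In the game $G_s$, $s\in\mathbb N^\star$, the source letter is uniform on $\{-7,-1,1,7\}^s$, the decoder's alphabet is $\{-1,1\}^s$, and
$$d_{\mathsf e}(u,v)=-\frac1s\sum_{i=1}^su_iv_i,\qquad d_{\mathsf d}(u,v)=-\frac1s\sum_{i=1}^s\big(5\operatorname{sign}(u_i)-u_i\big)v_i .$$

Without communication, both distortions are zero.

**Theorem 4 (Necessity).** *In $G_s$, for each $0\le R\le s$, some obedient rule in $\mathbb Q(R)$ has $d_{\mathsf d}(Q)=-\sqrt{R/s}$. However:*

1. *On a channel with $q<\infty$, for all $n$, $\tau$, $\delta$ and $\sigma\in\mathsf{BR}^\delta_{\mathsf e}(\tau)$,*
$$d^n_{\mathsf d}(\sigma,\tau)\ge-13\Big(\frac{\log q}{s}\Big)^{2/3}-\delta .$$
2. *For each $s$, there is a channel with $q=\infty$ and $C\ge\log2$ on which, for all $n$ and $\delta$, all $\tau$ without feedback and all $\sigma\in\mathsf{BR}^\delta_{\mathsf e}(\tau)$,*
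$$d^n_{\mathsf d}(\sigma,\tau)\ge-18\,s^{-2/3}-\delta .$$

The proof is in App. D. In both cases, the decoder's gain is a vanishing fraction of the single-letter gain as $s\to\infty$. Thus a Gaussian channel can outperform a noiseless link of equal capacity by an arbitrarily large factor, even if that link has unlimited feedback. A number of feedback bits independent of $n$ can also change the limit distortion. Theorems 2, 3 and 4 give the following classification.

**Corollary 1.** *In the model of Sec. II, the following properties of a channel are equivalent:*

1. *$q=\infty$;*
2. *$\lim_nD^n_{\mathsf d}=D^\star_{\mathsf d}(C)$ for all finite sources and distortion functions;*
3. *the limit in Theorem 3 holds for all finite sources and distortion functions.*

## VII. Several encoders

We now consider finitely many encoders with independent i.i.d. sources $U_i$ and private values $d_i(u_i,v)$, as in [2]. Encoder $i$ has its own channel of capacity $C_i$. The channels are independent, and each is used at most $n$ times according to a fixed schedule. The decoder commits to its strategy and may send messages to each encoder.

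**Definition 8.** A *protocol* on $k$ source letters has finitely many rounds. In each round, a prescribed encoder sends without noise an element of a prescribed finite set, and the decoder replies to the encoders. The decoder then selects $V^k$. The rate of encoder $i$ is the sum of the log-cardinalities of its sets, divided by $k$.

A joint distribution $Q$ of the sources and $V$ is *attainable* if, for every $\eta>0$, cooperative players have a possibly randomized protocol with rates at most $C_i+\eta$ and average distribution within $\eta$ of $Q$.

**Theorem 5 (No cost of selfishness).** *Assume that every channel has $q=\infty$. Let $Q$ be attainable, with each marginal $Q_{U_iV}$ truthful for $d_i$. For every $\varepsilon>0$ and all large $n$, there exist a schedule and strategies whose average distribution is within $\varepsilon$ of $Q$, and at which no encoder gains more than $\varepsilon$ by deviating.*

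The proof is in App. E. It does not require a description of the attainable distributions. Here the feedback also carries the replies of the protocol, so its length may grow with $n$.

## Appendix A. Preliminary results

**Lemma 1.** *Fix $(\sigma,\tau)$. Let $Z$ consist of $Y^n$ and the decoder's randomness. Let $W_1,\dots,W_n$ be finite-valued functions of $Z$, and let $T$ be an independent uniform time. Then*
$$nI(U_T;W_T)\le\sum_{t=1}^nI(X_t;Y_t)\le nC .$$
*Moreover, with $Q=Q^{\sigma,\tau}$, the encoder can induce any $\pi Q$ by a unilateral deviation, and the decoder can induce any $Q\kappa$.*

*Proof.* Since the source is i.i.d., $nI(U_T;W_T)\le\sum_tI(U_t;Z)\le I(U^n;Z)$. Given $X_t$, the output $Y_t$ is independent of $U^n$, $Y^{t-1}$ and the decoder's randomness. The chain rule thus gives $I(U^n;Z)\le\sum_tI(X_t;Y_t)$. This is at most $nC$, using concavity in the power for the Gaussian channel.

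To induce $\pi Q$, the encoder passes each source letter independently through $\pi(u'|u)$ and applies $\sigma$ to the result, which is i.i.d. with law $P$. To induce $Q\kappa$, the decoder applies $\kappa$ to each output. ∎

A point of a convex set is *strongly exposed* if some continuous linear functional attains its minimum on the set there, and all minimizing sequences converge to that point in norm. We use the Lindenstrauss–Troyanski theorem [19], [20]: a nonempty weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points.

**Lemma 2.** *We have $q\ge2$. For every integer $q'$ with $2\le q'\le q$, there exist bounded measurable functions $h_1,\dots,h_{q'}$ such that the means $e_a(x)=\mathbb E[h_a(Y)|X=x]$ satisfy*
$$\inf_xe_a(x)=0,\qquad e_a(x)+e_b(x)\ge1\quad\text{for all } x \text{ and } a\ne b. \tag{1}$$
*For the Gaussian channel, each infimum is attained at an input with $x^2\le\mathsf{snr}$. If $q<\infty$, then $\mathcal K$ is the convex hull of its extreme points, and each of them is a limit of transition laws.*

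*Proof.* For the Gaussian channel, take distinct points $x_a$ with $x_a^2\le\mathsf{snr}$. The function $p(x)=\mathbb P(|Y|\le1\mid X=x)$ is strictly decreasing in $|x|$. Hence $h_a(y)=c\,(p(0)-\mathbf 1\{|y-x_a|\le1\})$ satisfies (1) for large $c$.

For an unconstrained channel of finite capacity, there is a law $\nu$ with $D(\mathcal T(\cdot|x)\|\nu)\le C$ for all $x$ [21]. By convexity, the same bound holds for mixtures of transition laws, so their densities are uniformly integrable. By the Dunford–Pettis theorem, $\mathcal K$ is weakly compact in $L^1(\nu)$. It is therefore the closed convex hull of its strongly exposed points. These points are extreme. If there are finitely many, $\mathcal K$ is their convex hull and has no other extreme point. So there are at least $q'$ of them, and $C>0$ gives $q\ge2$.

Take $q'$ such points $\mu_a$, with exposing functionals given by bounded functions $h_a$. Subtract constants so that each minimum on $\mathcal K$ is zero. By linearity, $\inf_xe_a(x)=0$, so $\mu_a$ is a limit of transition laws. For small $\gamma>0$, the sets $\{\mu\in\mathcal K:\int h_a\,d\mu<\gamma\}$ lie in disjoint balls around the points $\mu_a$. Dividing each $h_a$ by $\gamma$ gives (1). ∎

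The next lemma is the binding part of a commitment scheme, built from a code of large distance as in [15].

**Lemma 3.** *Let $q'$ be as in Lemma 2 and $R<\log q'$. For large $L$ and any set $\mathcal W$ of at most $e^{LR}$ messages, there exist inputs $x^L(w)$, a test of each $w$ against $Y^L$, and a measurable map $\operatorname{ext}:\mathcal X^L\to\mathcal W$ such that, with $\beta_L\to0$:*

1. *under the input $x^L(w)$, the message $w$ passes with probability at least $1-\beta_L$;*
2. *under any input $x^L$, each $w\ne\operatorname{ext}(x^L)$ passes with probability at most $\beta_L$.*

*Proof.* The Gilbert–Varshamov bound gives $\delta>0$, independent of $L$, and codewords $c(w)\in\{1,\dots,q'\}^L$ at pairwise Hamming distance at least $\delta L$. Choose inputs $x_a$ with $e_a(x_a)\le\delta/8$, and with $x_a^2\le\mathsf{snr}$ in the Gaussian case. Set $x_t(w)=x_{c_t(w)}$. The message $w$ passes if its score $\frac1L\sum_th_{c_t(w)}(Y_t)$ is at most $\delta/4$.

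Under $x^L(w)$, the mean score of $w$ is at most $\delta/8$. Under any $x^L$, the mean scores of two distinct messages sum to at least $\delta$, by (1). So at most one message has mean score below $\delta/2$. Let $\operatorname{ext}(x^L)$ be this message, or a fixed message if there is none. Chebyshev's inequality gives both claims with $\beta_L=64\max_a\|h_a\|_\infty^2/(\delta^2L)$. ∎

**Lemma 4.** *Let $\tilde Q$ be a joint type of length $k$, and let $\mathcal S$ be the type class of $\tilde Q_U$. There exists $\varphi:\mathcal S\to\mathcal V^k$ such that each $(u,\varphi(u))$ has type $\tilde Q$ and $|\varphi(\mathcal S)|\le e^{kI_{\tilde Q}(U;V)+O(\log k)}$.*

*For a permutation $r$ of the $k$ positions, let $\varphi_r(u)=r^{-1}\varphi(ru)$. Then $(u,\varphi_r(u))$ has type $\tilde Q$. If $r$ is uniform, then*
$$\mathbb P\big(\varphi_r(u)_t=v\big)=\tilde Q(v|u_t)\qquad\text{for all } u\in\mathcal S,\ t,\ v. \tag{2}$$

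*Proof.* The first claim is type covering [22]. A uniform word of type $\tilde Q_V$ has joint type $\tilde Q$ with a given $u$ with probability at least $p=(k+1)^{-|\mathcal U||\mathcal V|}e^{-kI_{\tilde Q}(U;V)}$. By the union bound, $\lceil k(1+\log|\mathcal U|)/p\rceil$ independent words cover $\mathcal S$ with positive probability.

If a permutation $g$ fixes $u$, then $\varphi_{rg}(u)=g^{-1}\varphi_r(u)$, and $rg$ is uniform. So the left side of (2) is the same at all positions that carry the same source letter. Its average over these positions is $\tilde Q(v|u_t)$. ∎

## Appendix B. Proof of Theorem 1

Write $H=H(U)$ and $I=I_Q(U;V)$. The hypothesis reads $I/C+H/\log q\le1$, where $H/\log q=0$ if $q=\infty$. Fix a small $\eta>0$. The constants in $O(\eta)$ depend only on $P$, $|\mathcal V|$ and $C$.

**Parameters.** Let $A=\lceil1/\eta\rceil$. Choose an integer $q'\le q$, a number $\zeta>0$ and an integer $J\ge\eta^{-2}$ such that
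$$\frac{H+\zeta}{\log q'}+\frac{I+\zeta}{C}+\frac{A(H+\zeta)}{JC}\le\frac IC+\frac H{\log q}+\frac\eta4 . \tag{3}$$
For a large fixed $k$, choose a joint type $\tilde Q$ and apply Lemma 4, so that
$$\|\tilde Q-Q\|\le\eta,\qquad|\mathcal S|\le e^{k(H+\zeta)},\qquad|\varphi(\mathcal S)|\le e^{k(I+\zeta)},$$
and so that the expected Hamming distance from $U^k$ to $\mathcal S$ is at most $\eta k$.

Let $m=\lfloor(1-\eta)n/(kJ)\rfloor$ and $n'=mkJ$. The first $n'$ source letters are split into $J$ blocks, each made of $m$ words of length $k$. On the remaining letters the decoder outputs a fixed symbol, which changes all average distributions by $O(\eta)$.

**Strategies.** Let $\alpha=1+\eta/4$. The scheme has three phases.

- *Commitment.* The encoder replaces each source word by a nearest word of $\mathcal S$. This gives a report $\hat U_j\in\mathcal S^m$ for each block $j$. It sends each report with the code of Lemma 3, in $L=\lceil\alpha mk(H+\zeta)/\log q'\rceil$ channel uses. The decoder stores the outputs and feeds back independent uniform permutations $r_1,\dots,r_J$ of $k$ positions.
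- *Compression.* For each word $\hat u$ of each report $\hat U_j$, the encoder computes $\varphi(r_j\hat u)$. It sends the list with a channel code of length $\lceil\alpha n'(I+\zeta)/C\rceil$. The decoder decodes the list and undoes the permutations, which gives $\hat V_1,\dots,\hat V_J$. It feeds back independent uniform block indices $j_1,\dots,j_A$.
- *Audit.* The encoder sends the reports of these blocks with a channel code of length $\lceil\alpha Amk(H+\zeta)/C\rceil$. Let $\tilde U_1,\dots,\tilde U_A$ be the decoded reports. The decoder accepts if, for every $a$, the report $\tilde U_a$ passes the test on the stored outputs of block $j_a$ and $\varphi_{r_{j_a}}(\tilde U_a)=\hat V_{j_a}$, word by word.

If it accepts, the decoder outputs $\hat V$. Otherwise it outputs an i.i.d. sequence of law $\tilde Q_V$. The encoder ignores feedback at other times and reads an invalid string as a fixed valid one. In the unused time slots it sends a fixed input, which is $0$ for the Gaussian channel.

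By (3), the three phases occupy
$$n_0\le\alpha n'\Big(\frac IC+\frac H{\log q}+\frac\eta4\Big)+J+2 \tag{4}$$
channel uses. Since $\alpha^2(1-\eta)<1$, we have $n_0\le n$ for large $n$. Both channel codes have rate at most $C/\alpha$, so we can choose them with vanishing maximal error probability. In the Gaussian case, each phase satisfies the power constraint. The lengths of the two feedback messages depend only on $k$, $J$ and $A$.

**Item 1.** With probability tending to one, both codes are decoded correctly and the decoder accepts. Then $(\hat U,\hat V)$ has joint type $\tilde Q$. The reports differ from the source on an expected fraction at most $\eta$ of the letters. Hence $\|Q^{\sigma^\star,\tau^\star}-Q\|=O(\eta)$.

**Item 2.** Fix any $\sigma$. We now define $\hat U_j$ by applying $\operatorname{ext}$ to the commitment inputs of block $j$. Set
$$V^\circ_j=\varphi_{r_j}(\hat U_j),\qquad B=\frac1J\big|\{j:\hat V_j\ne V^\circ_j\}\big|.$$
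Let $\mathcal A$ be the event of acceptance. Let $\mathcal E$ be the event that some $\tilde U_a\ne\hat U_{j_a}$ passes its test.

Condition on the source, the encoder's randomness, the feedback and the outputs of the last two phases. This fixes all inputs and all $\tilde U_a$. The stored outputs still follow the channel law, because none of the conditioning variables depends on them. By Lemma 3, $\mathbb P(\mathcal E)\le A\beta_L$.

On $\mathcal A\setminus\mathcal E$, every audited block satisfies $\hat V_j=V^\circ_j$. The audit indices are drawn after $\hat V$ and $V^\circ$ are determined. Therefore, for large $n$,
$$\mathbb E[\mathbf 1_{\mathcal A}B]\le A\beta_L+\mathbb E\big[B(1-B)^A\big]\le A\beta_L+\frac1A\le2\eta . \tag{5}$$

Let $\hat\pi$ be the joint type of $(U,\hat U)$ and $\Lambda$ the joint type of $(U,V^\circ)$, over the first $n'$ letters. The permutations are independent of $(U,\hat U)$, since they are drawn after the commitment. By (2), the conditional mean of $\Lambda$ given $(U,\hat U)$ is $\hat\pi\tilde Q$. Each entry of $\Lambda$ is conditionally an average of $J$ independent variables in $[0,1]$. Thus
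$$\mathbb E\|\Lambda-\hat\pi\tilde Q\|\le|\mathcal U||\mathcal V|/\sqrt J=O(\eta). \tag{6}$$

On $\mathcal A$, the joint type of the source and the output is within $2B$ of $\Lambda$. On $\mathcal A^c$, its mean over the decoder's final draw is $(\hat\pi_U\otimes\tilde Q_U)\tilde Q$. By (5) and (6),
$$\|Q^{\sigma,\tau^\star}-\bar\pi\tilde Q\|=O(\eta),\qquad\bar\pi=\mathbb E\big[\mathbf 1_{\mathcal A}\,\hat\pi+\mathbf 1_{\mathcal A^c}\,\hat\pi_U\otimes\tilde Q_U\big].$$
The marginals of $\bar\pi$ are $P$ and $\tilde Q_U$. Passing its second coordinate through a maximal coupling of $\tilde Q_U$ and $P$ gives $\pi\in\Pi$ with $\|\pi-\bar\pi\|\le\eta$. Since $P$ has full support, $\|\tilde Q(\cdot|u)-Q(\cdot|u)\|=O(\eta)$ for all $u$. Hence $\|Q^{\sigma,\tau^\star}-\pi Q\|=O(\eta)$, uniformly in $\sigma$.

**Item 3.** Let $q=\infty$ and fix any $\tau$, with output $V^n$. Let $\hat V^n$ be the sequence decoded from the compression phase as above, completed by the fixed symbol. It is a function of the decoder's information.

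Whatever the feedback, the compression code is decoded correctly with probability tending to one. The joint type in Lemma 4 is $\tilde Q$ for every permutation. So the law of $(U_T,\hat V_T)$ is within $O(\eta)$ of $Q$.

The unused slots carry no information. Lemma 1 and (4) give
$$I(U_T;\hat V_T,V_T)\le n_0C/n\le I+O(\eta).$$
By continuity of mutual information, $I(U_T;V_T|\hat V_T)$ tends to zero with $\eta$, uniformly in $\tau$ and in large $n$. Let $\kappa$ be the conditional law of $V_T$ given $\hat V_T$. By Pinsker's inequality, $\|Q^{\sigma^\star,\tau}-Q\kappa\|$ tends to zero in the same sense.

Taking $\eta$ small proves the three items. ∎

## Appendix C. Proofs of Theorems 2 and 3

Let $M$ bound $|d_{\mathsf e}|$ and $|d_{\mathsf d}|$.

**Converse of Theorem 2.** Fix $n$, $\tau$, $\delta>0$ and $\sigma\in\mathsf{BR}^\delta_{\mathsf e}(\tau)$. Let $\tilde\sigma$ redraw each source letter according to $P$ within its class for $\sim$, and then apply $\sigma$. This leaves the encoder's expected distortion unchanged, so $\tilde\sigma\in\mathsf{BR}^\delta_{\mathsf e}(\tau)$.

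The conditional laws of $Q^{\tilde\sigma,\tau}$ are constant on classes. By Lemma 1, this rule is $\delta$-truthful and satisfies $I(U;V)\le C$. As $\delta\downarrow0$, every limit point belongs to $\mathbb Q(C)$. Hence $D^n_{\mathsf d}\ge D^\star_{\mathsf d}(C)$.

**Achievability of Theorem 2.** If $C^\circ\le0$, a constant output suffices. Otherwise let $Q$ be optimal in $\mathbb Q(C^\circ)$. We first make the incentives strict. Set
$$g(u,v)=d_{\mathsf e}(u,v)-\frac1{|\mathcal V|}\sum_{v'}d_{\mathsf e}(u,v'),\qquad Q'(v|u)=\frac1{|\mathcal V|}-\gamma g(u,v).$$
For small $\gamma>0$, this defines a rule with mutual information at most $C^\circ$. We have $u\sim u'$ exactly when $g(u,\cdot)=g(u',\cdot)$. So there is $c>0$ such that, for all $\pi\in\Pi$,
$$d_{\mathsf e}(\pi Q')-d_{\mathsf e}(Q')=\frac\gamma2\,\mathbb E_\pi\|g(U,\cdot)-g(U',\cdot)\|_2^2\ge c\,\pi(U\not\sim U').$$
For $0<\lambda<1$, the rule $Q_\lambda=(1-\lambda)Q+\lambda Q'$ belongs to $\mathbb Q(C^\circ)$ by convexity. It satisfies
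$$d_{\mathsf e}(\pi Q_\lambda)-d_{\mathsf e}(Q_\lambda)\ge\lambda c\,\pi(U\not\sim U')\ge\frac{\lambda c}2\|\pi Q_\lambda-Q_\lambda\|. \tag{7}$$

Apply Theorem 1 to $Q_\lambda$. Let $\sigma\in\mathsf{BR}^\varepsilon_{\mathsf e}(\tau^\star)$, and take $\pi$ from item 2. Comparing $\sigma$ with $\sigma^\star$ bounds the left side of (7) by $(2M+1)\varepsilon$. Therefore
$$d^n_{\mathsf d}(\sigma,\tau^\star)\le d_{\mathsf d}(Q)+M\Big(2\lambda+\varepsilon+\frac{2(2M+1)\varepsilon}{\lambda c}\Big).$$
We let $n\to\infty$, then $\varepsilon\to0$, then $\lambda\to0$. ∎

**Proof of Theorem 3.** The inclusion follows from Lemma 1. By compactness of the set of rules, $\mathcal N^\varepsilon$ converges to $\mathcal N$ in Hausdorff distance.

Let $q=\infty$ and let $Q$ define a point of $\mathcal N$. Apply Theorem 1 with accuracy $\varepsilon'$. By items 1 and 2 and truthfulness, the encoder gains at most $2M\varepsilon'$ by deviating. By items 1 and 3 and obedience, the same holds for the decoder. Each distortion is within $M\varepsilon'$ of its target. We conclude by applying this, with $\varepsilon'$ small, to a finite $\varepsilon$-net of $\mathcal N$. ∎

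## Appendix D. Proof of Theorem 4

Let $\xi$ be uniform on $\{-7,-1,1,7\}^N$ and let $\xi'_i=5\operatorname{sign}(\xi_i)$. Both vectors have independent coordinates of mean $0$ and variance $25$.

Consider a tree of finite depth. *Choice nodes* have finitely many children. *Chance nodes* have countably many children, with fixed probabilities. Each leaf carries a vector $w\in[-1,1]^N$ and has value $\langle z,w\rangle$ for $z\in\mathbb R^N$. Let $F(z)$ be the value at the root, obtained by maximizing at choice nodes and averaging at chance nodes.

**Lemma 5.** *Suppose that along every path, the logarithms of the numbers of children of the choice nodes sum to at most $NR$, where $R>0$. Then*
$$|\mathbb EF(\xi')-\mathbb EF(\xi)|\le13NR^{2/3}.$$

*Proof.* Define $F_\theta$ by replacing each maximum with $\theta\log\sum\exp(\cdot/\theta)$. By induction,
$$0\le F_\theta-F\le\theta NR,\qquad F_\theta(z)=\theta F_1(z/\theta).$$

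We bound the third derivatives of $F_1$ independently of the depth. Fix a coordinate of $z$. At a node, let $a,b,c$ be the first three derivatives of the smoothed value in that coordinate. Let $a',b',c'$ be those of a random child. The child is drawn with the given probabilities at a chance node, and proportionally to the exponential of its value at a choice node.

At a chance node, $(a,b,c)=\mathbb E(a',b',c')$; the uniform bounds below justify termwise differentiation inductively. At a choice node,
$$a=\mathbb Ea',\qquad b=\mathbb Eb'+\operatorname{Var}a',\qquad c=\mathbb Ec'+3\operatorname{Cov}(a',b')+\mathbb E(a'-a)^3.$$
At a leaf, $|a|\le1$ and $b=c=0$. By induction, $|a|\le1$ and $0\le b\le1-a^2$ everywhere.

At both kinds of nodes, $0\le b-\mathbb Eb'\le\operatorname{Var}a'$. It follows that $\operatorname{Var}b'\le\mathbb Eb'^2-b^2+2\operatorname{Var}a'$. Since $|a'-a|\le2$,
$$|c-\mathbb Ec'|\le\tfrac72\operatorname{Var}a'+\tfrac32\operatorname{Var}b'\le\tfrac{13}2\big(\mathbb Ea'^2-a^2\big)+\tfrac32\big(\mathbb Eb'^2-b^2\big).$$
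A second induction from the leaves gives $|c|\le\frac{13}2(1-a^2)-\frac32b^2$. Hence $|\partial_i^3F_\theta|\le13/(2\theta^2)$.

We now replace the coordinates of $\xi$ by those of an independent copy of $\xi'$, one at a time. The first two moments agree, while $\mathbb E|\xi_i|^3=172$ and $\mathbb E|\xi'_i|^3=125$. By Taylor's formula, each step changes $\mathbb EF_\theta$ by at most
$$\frac{13}{2\theta^2}\cdot\frac{172+125}6\le\frac{322}{\theta^2}.$$
Thus $|\mathbb EF(\xi')-\mathbb EF(\xi)|\le N(\theta R+322/\theta^2)$. We take $\theta=9R^{-1/3}$. ∎

**The rule.** Let $a=\sqrt{R/s}$. Draw the coordinates $V_i$ independently given $U$, with mean $a\operatorname{sign}(U_i)$. Then
$$I(U;V)=\tfrac s2\big[(1+a)\log(1+a)+(1-a)\log(1-a)\big]\le sa^2=R.$$
The classes of $\sim$ are singletons. The rule is truthful because $u_i\operatorname{sign}(u'_i)\le|u_i|$. Finally, $\mathbb E[5\operatorname{sign}(U_i)-U_i\mid V]=aV_i$. So the rule is obedient and $d_{\mathsf d}(Q)=-a$.

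**Reduction to the encoder's value.** Let $N=ns$. Identify the source sequence with $\xi$, and the output sequence with a vector $V\in\{-1,1\}^N$. A *plan* assigns a channel input to each feedback history. Given $\tau$, let $F(z)$ be the supremum of $\mathbb E\langle z,V\rangle$ over plans.

Given $\xi$, every strategy is a mixture of plans, so $\mathbb E\langle\xi',V\rangle\le\mathbb EF(\xi')$. A $\delta$-best response satisfies $\mathbb E\langle\xi,V\rangle\ge\mathbb EF(\xi)-N\delta$. Hence
$$-d^n_{\mathsf d}(\sigma,\tau)=\frac1N\mathbb E\langle\xi'-\xi,V\rangle\le\frac{\mathbb EF(\xi')-\mathbb EF(\xi)}N+\delta. \tag{8}$$

**Item 1.** By Lemma 2, each transition law is a mixture of the $q$ extreme points of $\mathcal K$. So each plan is equivalent to a mixture of plans for the $q$-input channel whose rows are these points. Conversely, each extreme point is a limit of transition laws. The two channels therefore have the same function $F$.

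On the $q$-input channel, the histories of inputs and feedback strings form a tree. Given a history, the law of the next string is determined by $\tau$ and the channel. Each leaf carries the conditional mean of $V$. Every path has $n$ choice nodes with $q$ children. Lemma 5 with $R=(\log q)/s$, together with (8), proves item 1.

**Item 2.** The input is a pair $(b,\omega)\in\{0,1\}\times[0,1]$. The output consists of $b$ and a side symbol. The side symbol is erased with probability $1-\gamma$, and otherwise has the law $\mathrm{Binomial}(2,\omega)$. The capacity is finite and at least $\log2$. For $\gamma>0$ and fixed $b$, the transition laws lie on a parabola, so $q=\infty$.

Without feedback, $F(z)=\sup_x\langle z,w(x)\rangle$, where $w(x)=\mathbb E[V|X^n=x]$. Fix an integer $j$ with $42/\sqrt j\le s^{-2/3}$. Given $x$, draw $j$ independent output sequences and average the corresponding vectors $\mathbb E[V|Y^n]$. The expected $L^1$ distance from this average to $w(x)$ is at most $N/\sqrt j$. The expected number of unerased side symbols is $\gamma jn$.

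By Markov's inequality, some draw has distance at most $3N/\sqrt j$ and at most $3\gamma jn$ unerased symbols. Call its average $\tilde w(x)$. With $h$ the binary entropy and $3\gamma\le1/2$, the number of distinct vectors $\tilde w(x)$ is at most
$$2^n\exp\big(jn\,(h(3\gamma)+3\gamma\log3)\big).$$
We choose $\gamma>0$, depending only on $s$, so that this is at most $4^n$.

The function $\tilde F(z)=\max_x\langle z,\tilde w(x)\rangle$ is within $21N/\sqrt j$ of $F$ on $[-7,7]^N$. Lemma 5 applies to $\tilde F$, with a single choice node and $R=(\log4)/s$. The right side of (8) is thus at most
$$13\Big(\frac{\log4}s\Big)^{2/3}+s^{-2/3}+\delta\le18s^{-2/3}+\delta .$$
This proves item 2. ∎

## Appendix E. Proof of Theorem 5

Fix a small $\eta>0$ and a protocol as in Definition 8. By repeating it on independent blocks, we can make $k$ arbitrarily large and make the expected distance between the joint type and $Q$ at most $2\eta$. This expectation is an average over the players' randomness and the types of the sources. We can therefore fix the randomness and type classes $\mathcal S_i$ such that the same bound holds for independent uniform words of the classes $\mathcal S_i$. Let $\tilde Q$ be the resulting expected joint type. Then $\|\tilde Q-Q\|\le2\eta$.

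We use the blocks and phases of App. B, with this deterministic protocol in place of $\varphi$.

- Encoder $i$ replaces each source word by a uniformly chosen nearest word of $\mathcal S_i$, and commits to each block. By symmetry, its reported words are independent and uniform on $\mathcal S_i$. For large $k$, they differ from the source on an expected fraction $O(\eta)$ of the letters.
- The decoder announces $r_1,\dots,r_J$. The players run the protocol in parallel on all the permuted words. The messages of each round are sent together with one channel code. The decoder undoes the permutations to obtain $\hat V$.
- Each encoder sends its reports for the $A$ audited blocks. The decoder accepts if they pass their tests and if, in these blocks, every decoded message is the one prescribed by the report and the previous replies. Otherwise it outputs an i.i.d. sequence of law $\tilde Q_V$.

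For large $q'$ and $J$, the first and third phases use each channel $O(\eta n)$ times. The second phase needs $(1+O(\eta))n'$ uses. So the scheme fits with $n'=(1-O(\eta))n$. If all encoders follow it, the average distribution is within $O(\eta)$ of $Q$.

Suppose that encoder $i$ deviates. Define its reports by $\operatorname{ext}$. Let $V^\circ$ be the result of running the protocol faithfully on the permuted reports and undoing the permutations. Call a block *bad* if some decoded message of encoder $i$ in that block differs from the prescribed one.

With probability tending to one, the messages of the other encoders are decoded correctly. Then $\hat V=V^\circ$ outside the bad blocks, by induction on the rounds. The stored outputs are used only in the final tests, so (5) holds for the fraction of bad blocks.

No feedback precedes the end of the commitment phase. The source and the reports of encoder $i$ are thus independent of the other reports and of the permutations. Fix one of its reported words $\hat u$, and let $\hat U_{-i}$ be the corresponding words of the others.

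The pair $(r\hat u,r\hat U_{-i})$ is uniform on the product of the type classes. So $\hat u$ and the corresponding word of $V^\circ$ have expected joint type $\tilde Q_{U_iV}$. If $g$ fixes $\hat u$, replacing $(r,\hat U_{-i})$ by $(rg,g^{-1}\hat U_{-i})$ preserves their law and permutes that word of $V^\circ$ by $g^{-1}$. Hence (2) holds with $\tilde Q_{V|U_i}$. The blocks are conditionally independent, so (6) holds as well.

As in App. B, the average distribution of $(U_i,V)$ is within $O(\eta)$ of $\pi Q_{U_iV}$, for some coupling $\pi$ of the law of $U_i$ with itself. By truthfulness, the deviation gains $O(\eta)$. We conclude by taking $\eta$ small. ∎
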